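# Scale and Frequency Are Interchangeable: A One-Identity Proof of the Minimax Bound for Image Immunization

Claude

*Autonomous unpublished manuscript*

**Abstract.** While a protective perturbation is fixed once a photo is published, an editor may downscale the photo by any factor in a range. Guo et al. proved that, in a linearized spectral model, the best worst-case protection is of order $1/\ln S$, where $S$ is the ratio of the largest factor to the smallest. They obtain the upper bound by estimating an average gain and the lower bound by a separate count of energy. We derive both bounds, with the same hypotheses and constants, from one change of variables. Scale and frequency enter the model only through their product, so the same identity can be applied to either, and each bound then takes one line. The original proof is already short, and the saving is correspondingly modest. Our argument also gives the exact leading constant and shows that the best worst case is at least half the best average.

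**Index Terms.** Image immunization, scale robustness, minimax value, scale invariance, covering numbers.

## I. Introduction

While a small perturbation can make generative edits of a photo fail [2], it has to pass through the editor's resize first. Guo et al. [1] model this resize as a filter on frequencies and ask how much protection can be guaranteed when the downscaling factor is unknown. Their main theorem [1, Theorem 5] has two halves: no perturbation guarantees more than a multiple of $1/\ln S$, and a log-uniform spectrum reaches this order.

This paper concerns the proof of that theorem. We know of no proof other than the original, which gives each half its own argument. We ask three things of a replacement:

- (i) It should keep the hypotheses, the constants, and the stated spectrum.
- (ii) It should obtain both halves from one computation.
- (iii) It should rely on nothing beyond basic integration.

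Our starting point is that the response at scale $s$ to frequency $r$ depends only on $sr$. Integrating over scales and spreading energy log-uniformly over frequencies are therefore the same operation, and we carry it out once. The only theorem we invoke is Tonelli's.

We contribute the following:

- A proof of the full theorem that consists of one identity and two one-line applications (Section V).
- Two sharper estimates that follow from the same lines and need no assumption on the shape of the transfer function (Section VI).

## II. Related Work

*a) Immunization under resizing.* PhotoGuard [2] perturbs images against diffusion editors, and expectation over transformation (EOT) [3] optimizes a perturbation for its mean effect under random preprocessing. The spectral model, the minimax theorem, and the log-uniform construction studied here are all due to Guo et al. [1].

*b) Weighted coverings.* On a logarithmic axis, the problem is to cover an interval by weighted translates of one function. Artstein-Avidan and Raz [4] introduced weighted covering numbers of convex sets. Artstein-Avidan and Slomka proved volume bounds for compact sets [5, Theorem 1.7] and for geometric log-concave functions [6, Theorem 1.6]. These are the closest mathematical precedents of the theorem, although our proof does not invoke them.

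*c) Scale-invariant spectra.* A planar power spectrum proportional to $|\omega|^{-2}$ has equal energy in every octave. Its invariance under scaling is familiar from natural image statistics [7], and it underlies our identity.

## III. Problem Setup

*a) Spectral model.* We use the model of [1]. A perturbation has a spectrum $\hat\delta$ on the disk $|\omega|\le1$ and obeys the energy budget $\int|\hat\delta|^2\le\epsilon^2$. The editor has a Borel transfer function $g:[\nu_0,1]\to[0,\infty)$, where $0<\nu_0<1$, with maximum $g^\star>0$. We set $g=0$ elsewhere and write $h=g^2/g^{\star2}$. The protection at scale $s$, relative to the best possible at that scale, is

$$
\rho_s=\frac1{\epsilon^2}\int|\hat\delta(\omega)|^2\,h(s|\omega|)\,d\omega=\int h(sr)\,d\mu(r). \tag{1}
$$

Here $\mu$ is the distribution of the energy over the radius $r=|\omega|\in(0,1]$, in units of $\epsilon^2$, so its total mass is at most $1$. The antialiasing cutoff $|\omega|\le1/s$ is built in, because $h$ vanishes above $1$. Formula (1) defines $\rho_s\ge0$ for every $s>0$.

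*b) Log-uniform spectra.* The log-width of $[a,b]$ is $\ln(b/a)$. Spreading the energy log-uniformly over an interval $\Omega\subset(0,1]$ of log-width $L$ means taking $d\mu=dr/(Lr)$ on $\Omega$. This is the spectrum $|\hat\delta(\omega)|^2=\epsilon^2/(2\pi L|\omega|^2)$ on the annulus $|\omega|\in\Omega$.

*c) Objective.* The editor chooses $s\in I=[s_{\min},s_{\max}]$, where $1\le s_{\min}<s_{\max}$, and we put $S=s_{\max}/s_{\min}$. The owner wants $\rho_s$ to be large throughout $I$. We measure the sensitivity of the editor on an interval $E$, and in total, by

$$
M(E)=\int_E h(\nu)\,\frac{d\nu}{\nu},\qquad C_g=M\bigl((0,\infty)\bigr).
$$

## IV. Revisiting the Existing Proof

The proof in [1] is correct. We recall it only to locate the steps that can be dropped.

### A. The Cost of Averaging over the Range

The upper bound in [1] averages $\rho_s$ over $I$. Each frequency then has its own average gain $A(\omega)$, which has to be defined and estimated. This dependence on $\omega$ comes entirely from stopping the integral at the ends of $I$. Over all scales, every frequency has the same total gain.

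### B. The Cost of Counting Energy

The construction in [1] starts afresh. For each scale, it pulls the sensitive band back to the native grid, finds the share of the energy that lies there, and multiplies this share by a threshold. The count can be avoided, because the change of variables used for the upper bound also evaluates $\rho_s$ exactly.

## V. One Identity for Both Bounds

For $x>0$ and any interval $K\subseteq(0,\infty)$, the substitution $\nu=xy$ gives

$$
\int_K h(xy)\,\frac{dy}{y}=M(xK). \tag{2}
$$

We apply (2) first with the scale as $y$, and then with the frequency as $y$.

**Theorem 1** (Minimax value [1]). *Every perturbation has $\rho_s\le C_g/\ln S$ for some $s\in I$. If $g^2\ge g^{\star2}/2$ on an interval $B=[\nu_a,\nu_b]$ of log-width $w>0$, then the log-uniform spectrum on $\Omega=\{\nu/s:\nu\in B,\ s\in I\}$ has*

$$
\rho_s\ge\frac{w}{2(\ln S+w)}\qquad\text{for all }s\in I.
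$$

*Proof. Upper bound.* The integrand in (1) is nonnegative, so the order of integration may be exchanged (Tonelli). By (2) with $K=(0,\infty)$,

$$
\int_0^\infty\rho_s\,\frac{ds}{s}=\int C_g\,d\mu\le C_g. \tag{3}
$$

Hence $\rho_s$ cannot exceed $C_g/\ln S$ on all of $I$, which has log-width $\ln S$.

*Construction.* The interval $\Omega=[\nu_a/s_{\max},\nu_b/s_{\min}]\subset(0,1]$ has log-width $\ln S+w$, and by definition $s\Omega\supseteq B$ for each $s\in I$. By (2) with $K=\Omega$,

$$
(\ln S+w)\,\rho_s=M(s\Omega)\ge M(B)\ge w/2. \tag{4}
$$

This completes the proof. $\square$

*a) Relation to prior work.* The substitution in (2) is standard, and [1] uses it to estimate $A(\omega)$. Integrating a covering inequality over the whole space, as in (3), is the usual volume argument; see [5, Proposition 2.10]. Our contribution is to let one identity prove both halves. The function $A(\omega)$ and its estimate give way to a constant, and the energy count gives way to an exact formula. Like the original, our proof needs one exchange of integrals and one inclusion of intervals.

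## VI. Analysis

This section is not needed for Theorem 1. It records what else (2) and (4) imply. Let

$$
V=\sup_{\delta}\ \inf_{s\in I}\rho_s,\qquad
\bar V=\sup_{\delta}\ \frac1{\ln S}\int_I\rho_s\,\frac{ds}{s}
$$

be the best worst-case protection and the best average protection.

**Corollary 2** (Leading constant and price of the worst case). *For every $g$ and every $S>1$,*

$$
\frac{C_g}{\ln S+\ln(1/\nu_0)}\le V\le\frac{C_g}{\ln S}
\qquad\text{and}\qquad
\frac{\bar V}{2}\le V\le\bar V.
$$

*In particular, $V\ln S\to C_g$ as $S\to\infty$ with $g$ fixed.*

*Proof.* Only the last step of (4) uses the hypothesis on $g$. Thus every closed interval $B\subset(0,1]$ of log-width $w$ satisfies

$$
M(B)\le(\ln S+w)\,V. \tag{5}
$$

The choice $B=[\nu_0,1]$ gives the first lower bound, and Theorem 1 gives the upper bound beside it.

Next take $B=rI\cap(0,1]$, which is either empty or of log-width at most $\ln S$. Since $h$ vanishes above $1$, (5) gives $M(rI)=M(B)\le2V\ln S$. By Tonelli's theorem and (2), every perturbation then satisfies

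$$
\int_I\rho_s\,\frac{ds}{s}=\int M(rI)\,d\mu(r)\le2V\ln S.
$$

So $\bar V\le2V$. Finally, $V\le\bar V$ because an infimum never exceeds a mean. $\square$

*a) The factor two is optimal.* Let $h$ be the indicator of a band $[\nu_a,\nu_b]$ of log-width $w$, with $0<w<\ln S$. No frequency lands in the band at both ends of $I$, so $\rho_{s_{\min}}+\rho_{s_{\max}}\le1$ and $V\le1/2$. On the other hand, $M(rI)=w$ for all $r\in[\nu_b/s_{\max},\nu_a/s_{\min}]$, and placing the full energy there gives $\bar V\ge w/\ln S$. Hence $V/\bar V\to1/2$ as $\ln S$ decreases to $w$.

*b) Comparison with earlier bounds.* When $t\mapsto h(e^t)$ is log-concave, the factor two corresponds to the one-dimensional case of the factor $2^n$ in [6, Theorem 1.6]. Corollary 2 needs no such assumption. It compares optimal values only, and a perturbation that maximizes the average can still fail completely at some scale [1, Theorem 4].

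*c) Scope.* As in [1, Theorem 5], all statements concern the spectral model with its energy budget. We make no claim about realizing these spectra on a finite pixel grid under an $\ell_\infty$ constraint.

## VII. Conclusion

We reproved the minimax theorem of Guo et al. in full from one change of variables. Applied to scales, it bounds the total area under the protection curve by $C_g$. Applied to frequencies, it evaluates the protection of a log-uniform spectrum exactly. The same two steps identify $C_g$ as the leading constant and place the best worst case within a factor of two of the best average.
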